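# Sequential testing of unions of convex hypotheses within a square-root-logarithmic factor of the optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juditsky and Nemirovski constructed a computationally efficient sequential test for hypotheses made of $J$ convex sets. At a fixed risk, its guaranteed observation time is within a factor $O(\ln J)$ of the best possible. We reduce this factor to $O(\sqrt{\ln J})$, in every dimension, for Gaussian observations and for Poisson and discrete observations with bounded parameter ratios. A ratio bound $B$ costs a further factor $O(\sqrt{\ln B})$. The improvement also covers early termination on prescribed parts of the hypotheses. In a black-box model the exponent $1/2$ is optimal, and attaining it requires sequential sampling: a sample size certified in advance must, in the worst case, be too large by a factor of order $\ln J$.

## 1 Introduction

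Suppose that $\omega_1,\omega_2,\dots$ are drawn independently from a density $p_\mu$, and that $\mu$ lies in the union $X$ of convex compact sets $X_1,\dots,X_J$. Each set has one of $I\ge2$ colors, and sets of different colors are disjoint. We want to name the color of $\mu$ correctly with probability at least $1-\epsilon$. Let $K^*(\epsilon)$ be the smallest number of observations with which some test, of any computational complexity, does so for all $\mu\in X$.

Building on ideas of Le Cam [15] and Birgé [3], Goldenshluger, Juditsky and Nemirovski [9] treat this problem by Convex Programming. They compute a detector for each pair of sets and combine the detectors by a weighted union bound. For $\epsilon\le1/4$ this takes
$$
O(1)\,\frac{\ln(J/\epsilon)}{\ln(1/\epsilon)}\,K^*(\epsilon) \tag{1}
$$
observations; see also [12, Proposition 2]. Juditsky and Nemirovski [11] make the test sequential, in the tradition of Wald [17]. Their main result [11, Proposition 2], implemented in [11, Propositions 3 and 4], guarantees early termination when $\mu$ is well separated from the other colors. Every stage uses the same union bound. To our knowledge, (1) is still the best published guarantee for an efficient test in this generality. Recent work on optimal stopping times for composite hypotheses, such as [1, 7], mainly concerns a vanishing risk or separation rather than the dependence on $J$.

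We build a sequential test which, with probability at least $1-\epsilon$, names the true color within
$$
O(1)\sqrt{\Lambda\ln J}\;K^*(\epsilon) \tag{2}
$$
observations. In the Gaussian case $\Lambda$ is an absolute constant. In the Poisson and discrete cases $\Lambda=3+\ln B$, where $B\ge2$ bounds the ratios $\mu_i/\nu_i$ for $\mu,\nu\in X$. The dimension is arbitrary, and the test does not know $K^*(\epsilon)$. Theorem 1 gives a bound of the same kind for every stage, and that bound never exceeds twice the stage bound of [11].

Theorem 2 explains why the test has to be sequential. An algorithm which solves polynomially many convex programs over the sets and then announces a sufficient sample size cannot improve the order of (1) at risk $1/4$. The same theorem shows that $\sqrt{\ln J}$ in (2) cannot be reduced.

The result has two limitations. For Poisson and discrete observations, (2) improves on (1) only when $\Lambda=o(\ln J)$, and we do not know whether $\Lambda$ can be removed. Also, the constants and the degree of the polynomial running time are large.

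The construction borrows the PAC-Bayesian change of measure [5] and the solution of games by no-regret algorithms [8, 18]. Weights based on square roots of likelihoods appear in robust Bayes-like estimation [2], and a multiplicative update with one observation per round is used for hypothesis selection in [13]. Lee and Ma [16] compare Gaussian mixtures through posterior means along an interpolation; Lemma 1 below is a different inequality in a related spirit.

Section 2 recalls pairwise testing. Section 3 presents the procedure which replaces the union bound. The sequential test and the main theorem are in Section 4, and the lower bounds are in Section 5. The longer proofs are in the appendices.

## 2 Preliminaries

Throughout, $C$ denotes absolute constants.

### 2.1 Observation schemes

We use the three basic observation schemes (o.s.) of [9, 11], with parameter $\mu\in\mathcal M\subset\mathbb R^n$.

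- **Gaussian o.s.** Here $\mathcal M=\mathbb R^n$ and $\omega\sim\mathcal N(\mu,I_n)$.
- **Poisson o.s.** Here $\mu>0$, and $\omega$ has independent Poisson entries with means $\mu_i$.
- **Discrete o.s.** Here $\mu$ is a positive probability vector, and $\omega=i$ with probability $\mu_i$.

Let $R\ge1$ bound $\|\mu\|_\infty$ on the sets under consideration. In the Poisson and Discrete o.s., let $B\ge2$ satisfy $\mu_i\le B\nu_i$ for all $i$ and all $\mu,\nu$ in the union of these sets, and hence in its convex hull. In the Gaussian o.s. put $B=3$. In all cases,
$$\Lambda=3+\ln B.$$

**Computation.** A *call* returns a minimizer of a given real-valued convex function on $\mathcal M$ or $\mathcal M\times\mathcal M$ over one of the given sets, or over the product of two of them. The *cost* of a procedure counts calls, operations on real numbers and uniform random draws. Our test only calls for linear objectives, convex quadratic objectives, and the objective in (3).

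### 2.2 Pairwise hypothesis testing

For nonempty convex compact $U,V\subset\mathcal M$, let
$$
d(U,V)=\min_{\mu\in U,\,\nu\in V}\Big\{-\ln\int\sqrt{p_\mu p_\nu}\Big\}. \tag{3}
$$
By [9, Theorem 2.1], this is a convex program, and an optimal solution $(\mu_*,\nu_*)$ gives a detector $\phi=\frac12\ln(p_{\mu_*}/p_{\nu_*})$ with
$$
\mathbb E_\mu e^{-\phi}\le e^{-d(U,V)}\quad(\mu\in U),\qquad
\mathbb E_\nu e^{\phi}\le e^{-d(U,V)}\quad(\nu\in V).
$$
The *pairwise test* rejects $V$ if $\sum_{t\le k}\phi(\omega_t)\ge0$, and rejects $U$ otherwise. For disjoint $U,V$, it rejects a set containing the true parameter with probability at most $e^{-kd(U,V)}$.

Conversely, suppose that some test decides between $U$ and $V$ from $k$ observations with both errors at most $\epsilon\le1/4$. The Hellinger affinity bound gives $e^{-kd(U,V)}\le2\sqrt{\epsilon(1-\epsilon)}\le\epsilon^{1/10}$, that is,
$$
k\,d(U,V)\ge\tfrac1{10}\ln(1/\epsilon). \tag{4}
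$$

## 3 Testing multiple hypotheses

**The situation.** We are given $M$ pairs $(Z_{a+},Z_{a-})$, $1\le a\le M$, of nonempty convex compact subsets of $\mathcal M$. Call this family *$k$-testable with risk $\epsilon$* if some $[0,1]$-valued function $f$ of $k$ observations has $\mathbb E_\mu f\ge1-\epsilon$ on $\bigcup_aZ_{a+}$ and $\mathbb E_\mu f\le\epsilon$ on $\bigcup_aZ_{a-}$. Without knowing $f$, we want to reject a member of every pair while rejecting no set that contains the true parameter.

We begin with the Discrete o.s. Functions on $\{1,\dots,n\}$ are identified with vectors, and operations on them are entrywise. We write $h(z,z')=1-\langle\sqrt z,\sqrt{z'}\rangle$, and $\sigma$ ranges over the signs $\pm1$.

**Random detectors.** Fix points $z_{a\sigma}\in Z_{a\sigma}$ and a positive probability vector $v\in\mathbb R^M$. Put $z_a^\theta=\theta z_{a+}+(1-\theta)z_{a-}$. Draw $\theta\in(0,1)$ with density $1/(\pi\sqrt{\theta(1-\theta)})$, and then draw a simulated sample $y$ from $\sum_av_a(z_a^\theta)^{\otimes(2k-1)}$. Set
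$$
r_a=\frac{(z_a^\theta)^{\otimes(2k-1)}(y)}{\sum_{a'}v_{a'}(z_{a'}^\theta)^{\otimes(2k-1)}(y)},\qquad
\hat z_\sigma=\sum_av_ar_az_{a\sigma},\qquad
\phi=\frac12\ln\frac{\hat z_+}{\hat z_-}. \tag{5}
$$
Thus $\hat z_\pm$ are posterior means, $\sum_av_ar_a=1$, and $\mathbb Er_a=1$.

**Lemma 1.** *If the family is $k$-testable with risk $1/3$, then $\mathbb E\,h(\hat z_+,\hat z_-)\ge1/(180k)$.*

Informally, we use the lemma as follows. All pairs share one pool of detectors (5), and a pair pays only for the information that $y$ carries about its index. A first sample of size $T$ lets us treat the points $z_{a\sigma}$ as if they were within $h$-distance $(\ln M)/T$ of a common center. That information is then of order $k\Lambda(\ln M)/T$. On a second sample of size $T$, the detectors gain order $T/k$. The gain exceeds the payment once $T$ is of order $k\sqrt{\Lambda\ln M}$.

**The construction.** The inputs are a positive integer $k$ and a tolerance $\delta\in(0,1/10]$. Put
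$$
\ell=\ln\frac1\delta,\qquad L=\ln\frac{4M^2}\delta,\qquad
T=\big\lceil1000k(\sqrt{\Lambda L}+\ell)\big\rceil,\qquad
\kappa=\frac{4k\Lambda}T,\qquad \tau=\frac{\kappa L+1}T. \tag{6}
$$
The following parameters do not affect the number of observations:
$$
\eta=\frac1{2000k(2+\kappa)},\qquad
Q=\frac M\eta\Big((1+\kappa)\sqrt B+\ln\frac M{\eta\delta}\Big),\qquad
\Gamma=2Q\sqrt{n+M},
$$
$$
N=\lceil(6000k\Gamma)^2\rceil,\qquad \gamma=\frac{\sqrt2}{\Gamma\sqrt{NT}}.
$$

We maintain points $z_{a\sigma}\in Z_{a\sigma}$, initially arbitrary, and probability vectors $u\in\mathbb R^M$ and $w\in\mathbb R^{2M}$, initially uniform. There are $T$ rounds of $N$ steps each. One step is as follows.

1. Set $v_a=(1-\eta)u_a+\eta/M$, and generate $r_a$ and $\phi$ by (5) with fresh randomness.
2. Form the vectors
$$
D=\sum_{a,\sigma}\sqrt{v_aw_{a\sigma}z_{a\sigma}},\qquad
W_{a\sigma}=\frac{\sqrt{v_aw_{a\sigma}z_{a\sigma}}}{D},\qquad
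g_{a\sigma}=1-\frac{w_{a\sigma}}{W_{a\sigma}}.
$$
3. Set
$$
q_{a\sigma}=r_a(1-e^{-\sigma\phi})-\frac{r_a\ln(r_a/\delta)}T+\kappa g_{a\sigma},\qquad
\lambda_a=\sum_\sigma\langle q_{a\sigma},z_{a\sigma}\rangle. \tag{7}
$$
4. Replace $z_{a\sigma}$ by the Euclidean projection of $z_{a\sigma}-\gamma q_{a\sigma}$ onto $Z_{a\sigma}$. Replace $u$ by the projection of $u-\gamma\lambda$ onto the simplex.

At the end of round $t$, read $\omega_t$ and replace $w_{a\sigma}$ by the average of $W_{a\sigma}(\omega_t)$ over the steps of this round. Since $\sum_{a,\sigma}W_{a\sigma}\equiv1$, the vector $w$ remains a positive probability vector.

Let a bar denote the average over all $NT$ steps. After the last round, compute
$$
\phi_a=\overline{r_a\phi},\qquad c_{a\sigma}=\min_{z\in Z_{a\sigma}}\langle\bar q_{a\sigma},z\rangle,
$$
and reject $Z_{a\sigma}$ if
$$
\frac\sigma T\sum_{t=T+1}^{2T}\phi_a(\omega_t)<c_{a\sigma}-\tau. \tag{8}
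$$

**Proposition 1.** *In the Discrete o.s., the following holds for every true parameter $\mu$.*

*(i) With probability at least $1-3\delta$, no set containing $\mu$ is rejected.*

*(ii) If the family is $k$-testable with risk $1/3$, then with probability at least $1-\delta$ a member of every pair is rejected.*

*The cost is polynomial in $M,n,k,B$ and $\ln(1/\delta)$.*

Part (i) does not assume testability, so it is safe to try values of $k$ that are too small. The other two schemes reduce to the discrete one by randomization.

**Proposition 2.** *In each of the three o.s. there is a procedure using $2T$ observations, with $T$ given by (6), which has the following properties. It rejects a set containing the true parameter with probability at most $4\delta$. If the family is $k$-testable with risk $1/4$, it rejects a member of every pair with probability at least $1-2\delta$. Its cost is polynomial in $M,n,k,B,R$ and $1/\delta$.*

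We call this procedure the *joint test*.

## 4 Sequential hypothesis testing

### 4.1 Problem setting

We return to the colored sets $X_1,\dots,X_J$. A *cell* is a nonempty convex compact subset of some $X_j$, and has the color of $X_j$. A *target* is a nonempty finite union of cells. Targets describe where early termination is wanted.

For a target $G$, let $K^*(G,\epsilon)$ be the least $k$ for which some randomized rule, based on $k$ observations and allowed to abstain,

- names a wrong color with probability at most $\epsilon$ for every $\mu\in X$, and
- names the true color with probability at least $1-\epsilon$ for every $\mu\in G$.

Thus $K^*(X,\epsilon)=K^*(\epsilon)$. By truncation, no sequential test with error probability at most $\epsilon$ can decide correctly on all of $G$, with probability $1-\epsilon$, in fewer than $K^*(G,\epsilon)$ observations.

### 4.2 Sequential test: construction

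**The setup** consists of targets $G_1,\dots,G_S$, given by their cells, and positive numbers $\epsilon_s$ with $\sum_s\epsilon_s\le\epsilon<1$. An *$s$-pair* is a pair $(Z,X_j)$ in which $Z$ is a cell of $G_s$ and $X_j$ has a different color. Let $M_s$ be the number of $s$-pairs, and let $d_s>0$ be the smallest of their values $d(Z,X_j)$.

**Families.** Label the colors by distinct binary words of length $\lceil\log_2I\rceil$. For each position and each value of the bit, collect the $s$-pairs in which the word of $Z$ has that value at that position and the word of $X_j$ does not. The nonempty collections are the *$s$-families*. Every $s$-pair belongs to at least one of them.

**Tests for target $s$.** We schedule tests of two kinds.

1. For every $s$-pair, the pairwise test with $\lceil\ln(2M_s/\epsilon_s)/d_s\rceil$ observations.
2. If $\Lambda\le\ln(2M_s)$, the joint test for every $s$-family and every guess
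$$
k=2^i\lceil1/(8d_s)\rceil,\qquad 0\le i\le\lceil\log_2(9\ln(4M_s))\rceil.
$$
Each uses $\delta=\epsilon_s/(12P_s)$, where $P_s$ is the number of these joint tests.

Since $I\le M_s+1$, we have $P_s\le C\ln^2(4M_s)$.

**The sequential test $\mathcal T$** keeps a list, initially $X_1,\dots,X_J$. Each scheduled test is applied to an initial segment of the observations as soon as that segment is available, and the sets $X_j$ which it rejects are deleted from the list. When only one color remains, $\mathcal T$ stops and names it. If the list becomes empty or the scheduled tests run out, $\mathcal T$ abstains.

### 4.3 Sequential test: analysis

Our main result is the following.

**Theorem 1.** *In each of the three o.s., let*
$$
k_s=\min\left\{\left\lceil\frac{\ln(2M_s/\epsilon_s)}{d_s}\right\rceil,\;
C\,K^*(G_s,\tfrac14)\left(\sqrt{\Lambda\ln(2M_s)}+\ln\frac1{\epsilon_s}\right)\right\}. \tag{9}
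$$
*For every $\mu\in X$, the following holds with probability at least $1-\epsilon$: the test $\mathcal T$ names no wrong color and, if $\mu$ belongs to some target, names the true color after at most $\min\{k_s:\mu\in G_s\}$ observations.*

*The cost up to time $t$ is polynomial in $t,n,J,R,\sum_sM_s$ and $\max_s1/\epsilon_s$.*

**Proof.** Fix $s$, and write $K=K^*(G_s,1/4)$ and $k_0=\lceil1/(8d_s)\rceil$. By (4), $K\ge k_0$. Pairwise tests and the union bound give
$$K\le\lceil\ln(4M_s)/d_s\rceil\le9k_0\ln(4M_s).$$
Hence one of the guesses satisfies $K\le k\le2K$. For this guess, every $s$-family is $k$-testable with risk $1/4$. Indeed, take for $f$ the probability that the rule defining $K$ names a color with the prescribed bit.

Except on an event of probability at most $\epsilon_s/2+6P_s\delta=\epsilon_s$, two things hold:

- no test for target $s$ rejects a set containing $\mu$;
- the joint tests with this guess, if scheduled, reject a member of every $s$-pair.

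Exclude these events for all $s$. Then the true color never leaves the list. If $\mu$ lies in a cell $Z$ of $G_s$, then in every $s$-pair $(Z,X_j)$ the rejected member is $X_j$. So $\mathcal T$ has stopped by the time the pairwise tests are complete, and also by the time these joint tests, if scheduled, are complete. The former gives the first term of (9).

Suppose that $\Lambda\le\ln(2M_s)$. In (6) we have
$$
\ell\le\ln(1/\epsilon_s)+C\sqrt{\ln(2M_s)},\qquad
L=2\ln(2M_s)+\ell,\qquad
\sqrt{\Lambda\ell}\le\Lambda+\ell\le\sqrt{\Lambda\ln(2M_s)}+\ell.
$$
Thus $2T$ is at most the second term of (9). If instead $\Lambda>\ln(2M_s)$, then $1/d_s\le8K$ shows that the first term of (9) is at most the second.

Finally, a joint test executed by time $t$ has $k\le t$ and $B\le2M_s$. The cost bound follows from Proposition 2. $\square$

**Corollary 1.** *Let $\epsilon\le1/4$ and $\epsilon_s=\epsilon/(2s^2)$. Then for all $s$,*
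$$
k_s\le C\big(\sqrt{\Lambda\ln(2M_s)}+\ln s\big)\,K^*(G_s,\epsilon).
$$
*In particular, taking $G_1=X$ with cells $X_1,\dots,X_J$ gives (2).*

**Proof.** If $\ln(1/\epsilon)\le\sqrt{\ln(2M_s)}$, use the second term of (9) and $K^*(G_s,1/4)\le K^*(G_s,\epsilon)$. Otherwise use the first term, which by (4) is at most
$$1+10K^*(G_s,\epsilon)\,\frac{\ln(4M_ss^2/\epsilon)}{\ln(1/\epsilon)}.$$
For $G_1=X$ we have $M_1\le J^2$. $\square$

**Comparison with [11].** The implementation in [11, Section 4] chooses stage lengths $\bar k(s)$, $s\le S$. At stage $s$ it cuts out of each $X_j$ a convex set $X^j_{js}$ whose value (3) against every set of another color is at least $r(s)=\ln(SJ^2/\epsilon)/\bar k(s)$. Its guarantee is termination within $\bar k(s)$ observations on $\bigcup_jX^j_{js}$.

Take these unions, when nonempty, as targets, with $\epsilon_s=\epsilon/S$. Then $M_s\le J^2$ and $d_s\ge r(s)$, so for every choice of cuts Theorem 1 gives
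$$
k_s\le\min\Big\{2\bar k(s),\;C\,K^*(G_s,\tfrac14)\big(\sqrt{\Lambda\ln J}+\ln(S/\epsilon)\big)\Big\}.
$$
On the instance of Theorem 2(i) below, at a fixed risk, the worst-case bound of [11] is of order $\ln J$, while (2) is of order $\sqrt{\ln J}$.

**Remark 1.** In the Discrete o.s., a variant of the test satisfies (9) with $\Lambda$ replaced by $3+\ln\big(24nK^*(G_s,1/4)\big)$, however small the probabilities are. For guess $k$, replace each observation with probability $1/(12k)$ by a uniformly drawn symbol. This maps the sets affinely, raises the risk of a $k$-observation test by at most $1/12$, and allows $B=12kn$ in Proposition 1. The proof of Theorem 1 then applies with this value of $B$ for each guess.

## 5 Limits of efficient testing

Consider the Gaussian o.s. with two colors. An algorithm is told $n,J,R$ and the colors, and has access to the sets only through calls. Its guarantees must hold on every instance and for every valid way of answering the calls. Projection onto a set provides a separation oracle, so this model includes all methods based on such oracles. Write $K^*=K^*(1/4)$.

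**Theorem 2.** *For every $p\ge1$ there is $C_p$ such that the following holds for all sufficiently large $J$.*

*(i) There is an instance with $n\le2J$, $R\le J$ and $K^*\le C_p$ which has the following property. Let an algorithm see no observations, make at most $J^p$ calls, and output a number $\widehat K$. If $\mathrm{Prob}\{\widehat K\ge K^*\}\ge3/4$ on every instance, then on this instance*
$$\mathrm{Prob}\{\widehat K\ge\tfrac14\ln J\}\ge\tfrac23.$$

*(ii) There is an instance with $n\le C_p\ln J$, $R=1$ and $K^*\le C_p\sqrt{\ln J}$ which has the following property. Let a sequential test name a wrong color with probability at most $1/4$ on every instance, and make at most $J^p$ calls up to time $t=\lfloor\frac14\ln J\rfloor$. Then for some $\mu$ in this instance, it names the true color by time $t$ with probability at most $1/3$.*

Any sample size certified to suffice for risk $1/4$ is an upper bound on $K^*$. By (i), the factor $\ln J$ of [9, 11] is therefore optimal for horizons computed in advance at polynomial cost. By (ii) and Corollary 1, the optimal factor for sequential tests of polynomial cost is of order $\sqrt{\ln J}$. The proofs combine the second moment method [10] with the hiding of a point from an oracle, as in lower bounds for radii of convex bodies [4].

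## A Proof of Lemma 1

Fix $\theta$. Draw $a\sim v$ and then $y_1,\dots,y_{2k}$ independently from $z_a^\theta$. Write $y^i=(y_1,\dots,y_i)$ and
$$
\xi_i=\frac{(z_{a+}-z_{a-})(y_i)}{z_a^\theta(y_i)},\qquad
V_i=\mathbb E[\xi_1+\dots+\xi_i\mid y^i],\qquad F_i=\mathbb EV_i^2.
$$
Here $V_i$ is the derivative in $\theta$ of the log-probability of $y^i$. Since $\mathbb E[\xi_i\mid a,y^{i-1}]=0$, the sequence $V_i$ is a martingale and $\mathbb E[V_{i-1}\xi_i]=0$.

Let $\chi=\mathbb E\big(\mathbb E[\xi_{2k}\mid y^{2k}]\big)^2$. By Jensen's inequality and exchangeability, $\mathbb E(\mathbb E[\xi_i\mid y^i])^2\le\chi$ for $i\le2k$. As $V_i$ is symmetric in $y_1,\dots,y_i$,
$$
F_i=i\,\mathbb E[V_i\xi_i]
=i\,\mathbb E\big[(V_i-V_{i-1})\,\mathbb E[\xi_i\mid y^i]\big]
\le2k\sqrt{(F_i-F_{i-1})\chi}.
$$
If $F_k>0$, it follows that for $k<i\le2k$,
$$
\frac1{F_{i-1}}-\frac1{F_i}\ge\frac{F_i-F_{i-1}}{F_i^2}\ge\frac1{4k^2\chi}.
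$$
Summing gives $F_k\le4k\chi$, which also holds if $F_k=0$.

With $y=y^{2k-1}$ in (5), Bayes' formula gives
$$
\chi=\mathbb E\sum_{\omega=1}^n\frac{(\hat z_+(\omega)-\hat z_-(\omega))^2}{\theta\hat z_+(\omega)+(1-\theta)\hat z_-(\omega)}
\le\frac{2h_\theta}{\theta(1-\theta)},\qquad h_\theta=\mathbb E[h(\hat z_+,\hat z_-)\mid\theta].
$$
The inequality uses $(\sqrt x+\sqrt{x'})^2\le(\theta x+(1-\theta)x')/(\theta(1-\theta))$.

Let $f$ witness testability. Then
$$
\Big|\frac d{d\theta}\mathbb Ef(y^k)\Big|
=\big|\mathbb E[(f-\tfrac12)V_k]\big|
\le\tfrac12\sqrt{F_k}\le\sqrt{\frac{2kh_\theta}{\theta(1-\theta)}}.
$$
The expectation of $f$ increases by at least $1/3$ between $\theta=0$ and $\theta=1$. Integration and Jensen's inequality give $1/3\le\pi\sqrt{2k\,\mathbb Eh_\theta}$. Since $18\pi^2<180$, the lemma follows. $\square$

## B Proof of Proposition 1

**1⁰. The first $T$ observations.** Fix $(a,\sigma)$ and omit it from the notation. Let $w^t$ be its weight during round $t$, and let $g^t$ be the average of $g$ over that round. Condition on everything preceding the reading of $\omega_t$. By convexity of $1/x$,
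$$
\mathbb E[w^t/w^{t+1}\mid\text{past}]\le1-\langle g^t,\mu\rangle\le e^{-\langle g^t,\mu\rangle}.
$$
Hence $(w^1/w^{T+1})\,e^{T\langle\bar g,\mu\rangle}$ has expectation at most 1. Since $w^1/w^{T+1}\ge1/(2M)$, Markov's inequality and a union bound show that, with probability at least $1-\delta$,
$$
\langle\bar g_{a\sigma},\mu\rangle\le L/T\quad\text{for all }a,\sigma. \tag{10}
$$

**2⁰. The last $T$ observations.** Condition on all the rounds. For each step and each sign put
$$
x_\sigma=\sum_{t=T+1}^{2T}\big[\langle1-e^{-\sigma\phi},\mu\rangle-\sigma\phi(\omega_t)\big].
$$
With $m=\langle e^{-\sigma\phi},\mu\rangle$ we have $\mathbb Ee^{x_\sigma}=(me^{1-m})^T\le1$. So with probability at least $1-2\delta$, both signs satisfy $\overline{e^{x_\sigma}}\le1/\delta$.

On this event, average the elementary inequality $r_ax_\sigma\le r_a\ln(r_a/\delta)+\delta e^{x_\sigma}$ over the steps. By (7), for all $a,\sigma$,
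$$
\frac\sigma T\sum_{t=T+1}^{2T}\phi_a(\omega_t)\ge\langle\bar q_{a\sigma}-\kappa\bar g_{a\sigma},\mu\rangle-\frac1T.
$$
If (10) holds and $\mu\in Z_{a\sigma}$, the right-hand side is at least $c_{a\sigma}-\tau$. This proves (i).

**3⁰. One step.** Assume testability and condition on the history before a step. We claim that
$$
\mathbb E\langle v,\lambda\rangle\ge\frac1{90k}-\frac{2\ell}T. \tag{11}
$$
We treat the three terms of $q_{a\sigma}$ separately. The first contributes
$$\sum_\sigma\langle1-e^{-\sigma\phi},\hat z_\sigma\rangle=2h(\hat z_+,\hat z_-),$$
whose expectation is at least $1/(90k)$ by Lemma 1.

For the third term, introduce the probability vector $b=D^2/\|D\|_2^2$ and put $H=\sum_{a,\sigma}v_ah(z_{a\sigma},b)$. We have
$$
\|D\|_2=\langle D,\sqrt b\rangle=\sum_{a,\sigma}\sqrt{v_aw_{a\sigma}}\,\big(1-h(z_{a\sigma},b)\big).
$$
By Cauchy–Schwarz, $\|D\|_2^2\le\sum_{a,\sigma}v_a(1-h(z_{a\sigma},b))^2\le2-H$. The third term therefore contributes
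$$
\kappa\sum_{a,\sigma}v_a\langle g_{a\sigma},z_{a\sigma}\rangle=\kappa\big(2-\|D\|_2^2\big)\ge\kappa H.
$$

For the second term, let $\varrho=\sum_{a,\sigma}\sqrt{v_aw_{a\sigma}}\le\sqrt2$. The triangle inequality and the ratio bound give
$$
\|D\|_2\le\varrho,\qquad \varrho\sqrt{z_{a\sigma}/B}\le D\le\varrho\sqrt{Bz_{a\sigma}}. \tag{12}
$$
Thus $z_{a\sigma}\le Bb$. Next, for $x>0$,
$$
2x^2\ln x-x^2+1\le\big(3+2\max\{\ln x,0\}\big)(x-1)^2.
$$
For $x\le1$ this follows from $\ln x\le x-1$. For $x\ge1$, write $x^2\ln x=(x-1)^2\ln x+(2x-1)\ln x$ and apply the same inequality to the last logarithm. Taking $x=\sqrt{z_{a\sigma}/b}$ and summing with weights $b$ gives $\mathrm{KL}(z_{a\sigma}\|b)\le2\Lambda h(z_{a\sigma},b)$.

A mixture minimizes the average Kullback–Leibler divergence from its components. Using this, convexity of the divergence, and $\mathbb E\theta=1/2$, we get
$$
\mathbb E\sum_av_ar_a\ln r_a\le(2k-1)\sum_av_a\,\mathbb E\,\mathrm{KL}(z_a^\theta\|b)\le2k\Lambda H.
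$$
So the second term contributes at least $-2(2k\Lambda H+\ell)/T=-\kappa H-2\ell/T$ in expectation. The terms in $H$ cancel, and (11) follows.

Entrywise, $q_{a\sigma}\le r_a+1+\kappa$, so $\mathbb E\lambda_a\le2(2+\kappa)$. From (11) and the definition of $v$,
$$
(1-\eta)\,\mathbb E\langle u,\lambda\rangle\ge\frac1{90k}-\frac{2\ell}T-2\eta(2+\kappa)\ge\frac8{1000k}. \tag{13}
$$

**4⁰. Averaging.** We have $r_a\le1/v_a\le M/\eta$ and $|1-e^{-\sigma\phi}|\le\sqrt B$. By (12), $|g_{a\sigma}|\le\sqrt{2BM/\eta}$. Hence $\|q_{a\sigma}\|_\infty\le Q$, and both $\|q_{a\sigma}\|_2$ and $\|\lambda\|_2$ are at most $\Gamma$.

We use the standard regret bound for projected gradient descent [18]. On a convex set of diameter at most $\sqrt2$, for any $NT$ linear losses of norm at most $\Gamma$ and step size $\gamma$, the average loss exceeds that of the best fixed point by at most $\sqrt2\,\Gamma/\sqrt{NT}$. Applying it to $z_{a+}$, $z_{a-}$ and $u$ gives, for every $a$,
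$$
c_{a+}+c_{a-}\ge\overline{\langle u,\lambda\rangle}-\frac{3\sqrt2\,\Gamma}{\sqrt{NT}}.
$$
Since $|\langle u,\lambda\rangle|\le2Q$, (13) and the Azuma–Hoeffding inequality show that, with probability at least $1-\delta$,
$$
\overline{\langle u,\lambda\rangle}\ge\frac8{1000k}-Q\sqrt{\frac{8\ell}{NT}}.
$$
The two error terms sum to at most $6\Gamma\sqrt{\ell/(NT)}\le1/(1000k)$. Therefore, for all $a$,
$$
c_{a+}+c_{a-}\ge\frac7{1000k}>\frac{8k\Lambda L}{T^2}+\frac2T=2\tau.
$$
The left-hand sides of (8) for the two signs sum to zero, so (8) holds for at least one sign. This proves (ii). The cost bound is immediate from the choice of $N$ and $T$. $\square$

## C Proof of Proposition 2

The discrete case is Proposition 1. For the other two, put $\zeta=\delta/(2T)$. We shall find an integer $m$, polynomial in $n,R,1/\zeta$, and an affine map $A$ taking the sets to sets of positive probability vectors with ratio bound $B$. They will have the following property: one observation with parameter $\mu$ and $m$ discrete observations with parameter $A(\mu)$ can be converted into each other with total variation error at most $\zeta$, by randomizations not depending on $\mu$.

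This suffices. The image of a family that is $k$-testable with risk $1/4$ is $km$-testable with risk $1/4+k\zeta\le1/3$. The procedure of Proposition 1 with input $km$ needs at most $2mT$ discrete observations. We produce them from $2T$ actual observations, with total error at most $2T\zeta=\delta$.

**Poisson case.** Take $m\ge\max\{2nR,(nR)^2/\zeta\}$ and
$$A(\mu)=(1-\|\mu\|_1/m,\ \mu_1/m,\dots,\mu_n/m).$$
The first symbol is a dummy, and its probability lies in $[1/2,1]$. Among $m$ discrete observations, the number of other symbols is binomial. By Le Cam's inequality [14], its law is within $\|\mu\|_1^2/m\le\zeta$ of $\mathrm{Poisson}(\|\mu\|_1)$. Given this total, the counts have the same multinomial law in both schemes.

One conversion counts the symbols. The other pads the counts with dummies and orders the symbols at random, with arbitrary output if the total exceeds $m$.

**Gaussian case.** For $\beta\ge2R$ put $\nu_i=\beta^2+\beta\mu_i\in[\beta^2/2,3\beta^2/2]$. These intensities have ratio bound 3, and the entries of $\beta^2+\beta\omega$ have laws $\mathcal N(\nu_i,\beta^2)$. We use three total variation estimates.

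- A sum of independent Bernoulli variables with variance $V$ is within $C/\sqrt V$ of the rounded normal variable with the same mean and variance [6, Theorem 7.1]. In the limit, $\mathrm{Poisson}(\nu_i)$ is within $C/\beta$ of the rounded $\mathcal N(\nu_i,\nu_i)$.
- The laws $\mathcal N(\nu_i,\nu_i)$ and $\mathcal N(\nu_i,\beta^2)$ are within $CR/\beta$ of each other.
- Rounding $\mathcal N(\nu_i,\beta^2)$ and adding an independent uniform variable on $(-1/2,1/2)$ changes its law by at most the $L_1$-norm of the derivative of its density, which is at most $C/\beta$.

Thus rounding, with negative values replaced by zero, and adding uniform noise convert between the Gaussian and Poisson observations with error at most $CnR/\beta$. Choose $\beta$ to make this at most $\zeta/2$, and apply the Poisson case to $\nu$ with accuracy $\zeta/2$. $\square$

## D Proof of Theorem 2

In both parts we fix a base instance and a way of answering its calls. By the optimality conditions, each answer is certified by a subgradient, that is, by one linear form for each set involved. The answer remains valid for larger sets as long as the minima of these forms do not change. On the enlarged instances below, calls are answered as on the base instance whenever that answer is valid. Limits are taken as $J\to\infty$.

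**1⁰. The instance for (i).** Put $m=J-1$, $\rho=4p+5$, $\alpha=10\sqrt{\ln J}$, and
$$
U_j=\Big\{x\in\mathbb R^m:\ x_j=1,\ \sum_{i\ne j}x_i^2\le\rho^2\Big\}.
$$
In $\mathbb R^m\times\mathbb R^m$, the sets $X_j=\alpha U_j\times\{e_j\}$, $j\le m$, are red, and $X_J=\alpha[-\rho,\rho]^m\times\{0\}$ is blue.

Call $i$ a candidate if the $i$-th entry in the first block of $\omega_1$ is at least $\alpha/2$. With probability $1-o(1)$, all noise entries in that block are at most $\alpha/4$ in magnitude. On this event, if $\mu\in X_j$ is red, then $j$ is a candidate and there are at most $16(1+\rho^2)$ candidates.

Declare red exactly when there are at most that many candidates and, for one of them, the corresponding entry in the second block has mean at least $1/2$ over $k$ observations. The blocks are independent, so both errors are at most $o(1)+16(1+\rho^2)e^{-k/8}$. Hence $K^*\le C_p$.

**2⁰. The hidden point for (i).** Form $E\subset\{1,\dots,m\}$ by including each index independently with probability $m^{-1/2}$. For $j\in E$, replace $U_j$ by $\mathrm{conv}(U_j\cup\{\mathbf 1_E\})$. The new instance contains the red points $(\alpha\mathbf 1_E,e_j)$, $j\in E$, and the blue point $(\alpha\mathbf 1_E,0)$.

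For $k$ observations, the $\chi^2$-divergence of the uniform mixture over these red points from the law at the blue point is $(e^k-1)/|E|$. Risk $1/4$ requires it to be at least 1. With probability $1-o(1)$ we have $|E|\ge\sqrt m/2$, and then $K^*\ge\frac14\ln J$ on the new instance.

For a fixed linear form, enlarging $U_j$ can change the minimum only if $\sum_{i\in E}f_i>\rho$, where $f$ is a unit vector determined by the form and $j$. For $x=\frac14\ln m$,
$$
\mathbb E\exp\Big\{x\sum_{i\in E}f_i\Big\}
\le\exp\Big\{m^{-1/2}\sum_i\big(xf_i+x^2f_i^2e^x\big)\Big\}
\le\exp\{x+x^2m^{-1/4}\}.
$$
So the minimum changes with probability at most $2m^{-(\rho-1)/4}=2m^{-p-1}$.

The run on the base instance is independent of $E$ and involves at most $2J^p$ forms. With probability $1-o(1)$, it therefore coincides with the run on the new instance. It follows that $\widehat K\ge\frac14\ln J$ with probability at least $3/4-o(1)$ on the base instance.

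**3⁰. The instance for (ii).** Let $n=\lceil8(p+1)\ln J\rceil$, and let $\xi$ be uniform on $\{\pm n^{-1/2}\}^n$. Denote by $P_\mu$ the law of $t$ observations with mean $\mu$. The density $dP_\xi/dP_0$ has second moment $e^t\le J^{1/4}$ under $P_0$. For independent copies $\xi_1,\dots,\xi_{J-1}$, Cauchy–Schwarz gives
$$
\mathbb E\,\mathrm{TV}\Big(\frac1{J-1}\sum_jP_{\xi_j},\ \mathbb EP_\xi\Big)\le\frac12\sqrt{\frac{e^t}{J-1}}=o(1).
$$
Fix a realization for which this distance is $o(1)$. The red sets are the singletons $\{\xi_j\}$, and the blue set is the ball of radius $1/2$ centered at the origin.

The statistic $\|k^{-1}\sum_{i\le k}\omega_i\|_2^2-n/k$ has mean $\|\mu\|_2^2$ and variance at most $4/k+2n/k^2$. By Chebyshev's inequality, $K^*\le C\sqrt n$.

**4⁰. The hidden point for (ii).** Run the test on the base instance up to time $t$, with data from $P_\xi$. Let $\mathcal B$ be the event that adding $\xi$ to the blue set changes the minimum of one of the certifying forms.

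If the data came from $P_0$, the run would be independent of $\xi$, and Hoeffding's inequality would bound the probability of $\mathcal B$ by $2J^pe^{-n/8}\le2/J$. By Cauchy–Schwarz, its actual probability is at most $\sqrt{2e^t/J}=o(1)$.

Except with probability at most $J2^{-n}=o(1)$, the point $\xi$ is not red. Replacing the ball by its convex hull with $\xi$ then gives a valid instance in which $\xi$ is blue. Outside $\mathcal B$, the runs on the two instances coincide up to time $t$.

Hence, under $\mathbb EP_\xi$, the run on the base instance names red by time $t$ with probability at most $1/4+o(1)$. By 3⁰, the same bound holds under the average of the $P_{\xi_j}$, and therefore under at least one of them. $\square$
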